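\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\scshape\centering}{\thesection.}{0.5em}{}
\titleformat*{\subsection}{\itshape}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\defeq}{\mathrel{\coloneqq}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
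\DeclareMathOperator{\dv}{div}
\setlist[enumerate]{leftmargin=*,itemsep=3pt,topsep=4pt,label=(\roman*)}

\title{\bf Sharp $h^{3/4}$ Finite Element Error Estimates\\
for Total-Variation Regularized Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We determine the order of convergence of continuous piecewise affine
finite elements for a semilinear elliptic control problem whose cost
contains an $L^2$ term and the unsmoothed isotropic total variation.
The domain is a convex polygon or a three-dimensional box, and the
target is only square integrable. On shape-regular meshes, the error in
the optimal value is $O(h^{3/2})$. Under quadratic growth, the $L^2$
error in the control is $O(h^{3/4})$. Nothing is assumed about the
structure of the optimal control or the regularity of a dual solution.
On structured meshes, we prove matching lower bounds whenever the
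control has a curved kink, and we show that a generic nonconstant
stationary control has one. Thus $3/4$ is the typical order, although
the best approximation error is $O(h^{3/2})$. The same sharp orders
hold for total-variation denoising with $H^2$ data.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Let $\Omega\subset\R^N$ be a convex polygon ($N=2$) or a rectangular box
($N=3$), let $u_d\in L^2(\Omega)$, and let $\alpha,\beta>0$. We consider
\begin{equation}\label{eq:problem}
 \min_{z\in\mathrm{BV}(\Omega)\cap L^2(\Omega)}F(z)\defeq
 \frac12\norm{u(z)-u_d}_{L^2}^2+\frac\alpha2\norm{z}_{L^2}^2
 +\beta|Dz|(\Omega),
\end{equation}
where $u(z)\in H_0^1(\Omega)$ solves $-\Delta u+u^3=z$.
Antil \cite{Antil} deduces from a theorem of Bouchut, Carstensen, and
Ern \cite{BCE} that optimal controls lie in $H^1(\Omega)$. He
discretizes control and state by continuous piecewise affine functions,
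without smoothing the total variation, and applies a trust-region
method with primal--dual gap certificates. In these computations the
certificate measures stationarity of the discrete problem. It does not
tell how far the computed control is from a solution of
\eqref{eq:problem}.

We determine the order of this distance. If $F$ grows quadratically at
a local minimizer $\bar z$, then the associated minimizers $\bar z_h$
of the discrete objective $F_h$ satisfy
\begin{equation}\label{eq:rates_intro}
 \norm{\bar z_h-\bar z}_{L^2}\le Ch^{3/4},\qquad
 |F_h(\bar z_h)-F(\bar z)|\le Ch^{3/2}.
\end{equation}
On structured meshes, including those of \cite{Antil}, both
inequalities can be reversed for a generic nonconstant control. The
precise statements are Theorem~\ref{thm:control} and
Proposition~\ref{prop:generic_control}.

The exponent has a geometric origin. An optimal control has plateaus,
and its gradient typically jumps where a plateau ends. A finite element
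function cannot reproduce such a kink across an unaligned mesh without
tilting its level sets, and tilting increases the total variation.
Spreading the kink over a layer of width $\ell$ costs
\begin{equation}\label{eq:balance}
 h^2/\ell+\ell^3,
\end{equation}
where the first term is due to tilting and the second to spreading.
We prove this as an upper bound and as a lower bound. The optimal width
is $\ell=h^{1/2}$, which leads to \eqref{eq:rates_intro}.

Optimality conditions for problems such as \eqref{eq:problem} are due
to Casas and Kunisch \cite{CK}. Convergence rates have been obtained
for BV controls that depend on a single variable \cite{HMNV,HH,ETV}.
We know of no published sharp rate for \eqref{eq:problem} in two or
three dimensions. For the denoising model of Rudin, Osher, and Fatemi
\cite{ROF}, the classical $L^2$ estimate for conforming elements and
for finite differences is $O(h^{1/4})$ \cite{WL,BNS,Bartels}.
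Chambolle and Pock \cite{CP} obtain $O(h^{1/2})$ for Crouzeix--Raviart
elements when a Lipschitz dual solution exists. That hypothesis can
fail \cite{BTW}, and Bartels and Kaltenbach \cite{BK} study weaker
ones. Nearly linear rates are obtained in \cite{BTW} for piecewise
constant solutions on meshes graded towards the jump set. Caillaud and
Chambolle \cite{CC} show that isotropic finite differences blur a
straight jump in an unfavorable direction, with energy error of order
$h^{2/3}$. Their example is the closest precedent for our lower bound.

Several tools come from other work. Caselles, Chambolle, and Novaga
\cite{CCN07,CCN11} study denoising through the regularity of its level
surfaces. Foliating a neighborhood of a stable hypersurface by the
implicit function theorem is a standard device in geometric analysis
\cite{ACG,BBN}, and calibration by a field of extremals goes back to
Weierstrass. In one dimension, Brezis \cite{Brezis} shows that the
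derivative of the minimizer has bounded variation. Weighting an
interpolation error by the gradient is the quasi-norm technique of
Barrett and Liu \cite{BL}.

We use foliations to write the control as a finite sum of monotone
functions of regular coordinates. We smooth each of these profiles in
its own coordinate and then interpolate. The level sets thus remain
calibrated, and no regularity of the dual solution is needed.

\paragraph{Scope.}
The upper bounds hold on all shape-regular meshes. Their constants come
from a compactness argument and are not explicit. The upper bound for
the optimal value needs no growth condition. The lower bounds concern
quasi-uniform meshes with finitely many face directions, and they do
not exclude higher orders on meshes fitted to the solution. General
convex polyhedra are not treated, because we handle the boundary by
reflection.

\section{Problem setting}
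\label{sec:setting}
We write $\norm{\cdot}$ and $(\cdot,\cdot)$ for the norm and inner
product of $L^2(\Omega)$. We set $J(v)\defeq|Dv|(\Omega)$, and
$P(E)\defeq J(1_E)$ is the perimeter relative to $\Omega$.

\begin{assumption}\label{ass:basic}
The domain $\Omega$ is a bounded convex polygon in $\R^2$ or a
rectangular box in $\R^3$. The meshes are conforming, simplicial, and
uniformly shape regular, with maximal element diameter $h\le1$.
\end{assumption}

This assumption is in force throughout. Let $W_h$ be the space of
continuous piecewise affine functions. Since
$H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$, the nodal interpolant
$I_h$ is defined on $H^2(\Omega)$, and on each element $K$,
\begin{equation}\label{eq:interpolation}
 \norm{v-I_hv}_{L^2(K)}+h\norm{\nabla(v-I_hv)}_{L^2(K)}
 \le Ch^2\norm{D^2v}_{L^2(K)}.
\end{equation}

Sections~\ref{sec:levels}--\ref{sec:lower} concern the proximal problem
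\begin{equation}\label{eq:rof}
 \Psi_g(v)\defeq J(v)+\tfrac12\norm{v-g}^2,\qquad
 w=S(g)\defeq\arg\min_{v\in L^2(\Omega)}\Psi_g(v).
\end{equation}
In Section~\ref{sec:control}, $g$ will be a multiple of the adjoint
state. We define the Fenchel defect and the level-set functional by
\[
 \E(v)\defeq J(v)-(g-w,v),\qquad
 \mathcal P_{g,t}(E)\defeq P(E)+\int_E(t-g)\dd x.
\]

\begin{lemma}[Properties of the proximal point]\label{lem:prox}
The map $S$ is nonexpansive in $L^2(\Omega)$. For
$g\in L^\infty(\Omega)$ the following hold.
\begin{enumerate}
\item The defect $\E$ is nonnegative, positively homogeneous,
subadditive, and unchanged by adding constants. Moreover, $\E(w)=0$ and
\begin{equation}\label{eq:error_identity}
 \Psi_g(v)-\Psi_g(w)=\E(v)+\tfrac12\norm{v-w}^2.
\end{equation}
\item There is a vector field $\mu$ with $|\mu|\le1$ a.e.\ such that
\begin{equation}\label{eq:dual}
 \int_\Omega\mu\cdot\nabla v\dd x=(g-w,v)\qquad(v\in H^1(\Omega)).
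\end{equation}
\item We have $\norm{w}_{L^\infty}\le\norm{g}_{L^\infty}$. For every
$t\in\R$, both $\{w>t\}$ and $\{w\ge t\}$ minimize $\mathcal P_{g,t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Proximal maps are nonexpansive. Part (i) follows from
$g-w\in\partial J(w)$, the fact that $J$ is a seminorm vanishing on
constants, and expansion of the square. The identity
\eqref{eq:error_identity} is the primal part of the gap identity in
\cite[Proposition~3.2]{Antil}. For (ii) and the maximum principle, see
\cite[Chapter~10]{Bartels}. For the level sets, see \cite{CCN07,CCN11}.
\end{proof}

\section{Level surfaces of the proximal point}
\label{sec:levels}
We first remove the boundary by reflection. If $\Omega$ is a box, let
$\widetilde\Omega$ be the flat torus made of eight reflected copies.
If $\Omega$ is a polygon, let $\widetilde\Omega$ consist of two copies
glued along their edges, with the vertices removed. In both cases
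$\widetilde\Omega$ is a flat manifold without boundary, and a finite
group $G$ generated by reflections permutes the copies. We call the
fixed sets of these reflections \emph{mirrors}. Functions are extended
evenly, and $\widetilde E$ is the extension of $E\subset\Omega$.

For $R>0$, let $\mathcal K_R$ be the set of triples $(g,t,E)$ such that
$\norm{g}_{H^2}\le R$, $|t|\le\norm{g}_{L^\infty}$, and $E$ minimizes
$\mathcal P_{g,t}$. We give it the metric
$\norm{g-g'}_{L^\infty}+|t-t'|+|E\triangle E'|$.

\begin{lemma}[Regularity and compactness]\label{lem:compact}
The space $\mathcal K_R$ is compact. For $(g,t,E)\in\mathcal K_R$, the
set $\widetilde E$ minimizes the extended functional on
$\widetilde\Omega$, and $\partial\widetilde E$ is a compact, possibly
empty, $C^2$ hypersurface. If $(g_k,t_k,E_k)\to(g,t,E)$ in
$\mathcal K_R$, then $\widetilde E_k\triangle\widetilde E$ eventually
lies in any given neighborhood of $\partial\widetilde E$, and
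$\partial\widetilde E_k\to\partial\widetilde E$ as $C^2$ graphs.
In particular, if $E$ is empty, then so is $E_k$ for large $k$.
\end{lemma}

Appendix~\ref{app:compact} derives this from the regularity theory for
almost minimal boundaries and an elementary argument at the vertices.

\subsection{Foliations near a minimizing surface}
Fix $(g_0,t_0,E_0)\in\mathcal K_R$. The signed distance to
$\partial\widetilde E_0$, positive in $\widetilde E_0$, is
$G$-invariant and $C^2$ near that surface. The zero sets of its radial
mollifications are smooth invariant hypersurfaces converging to
$\partial\widetilde E_0$ in $C^2$. Each component of
$\partial\widetilde E_0$ therefore has a \emph{collar} with smooth
normal coordinates $(y,r)\in\Gamma\times(-r_0,r_0)$, where $\Gamma$ is
a closed connected manifold. In the collar,
$\widetilde E_0=\{r>\varphi_*(y)\}$ with $\varphi_*\in C^2(\Gamma)$.

We take the collars disjoint. The group $G$ permutes them, preserves
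$r$, and maps fibers $\{y\}\times(-r_0,r_0)$ to fibers. A reflection
that fixes one point of a fiber thus fixes the whole fiber. Hence each
fiber lies either in a mirror or in one open copy of $\Omega$. For
$g\in H^2(\Omega)$, it follows that $g(y,\cdot)\in H^2(-r_0,r_0)$ for
almost every $y$. Applying the fundamental theorem of calculus to
$|\partial_rg|^3$ on these fibers gives
\begin{equation}\label{eq:trace}
 \int_\Gamma\sup_r|\partial_rg(y,r)|^3\dd y
 \le C\norm{\nabla g}_{L^4(\Omega)}^2\norm{g}_{H^2(\Omega)}.
\end{equation}

Let $j(y,r)\dd y\dd r$ be the volume element, and let
$\mathcal A(y,\varphi,\nabla\varphi)\dd y$ be the area element of the
graph of $\varphi$. The functions $j>0$ and $\mathcal A(y,r,\xi)$ are
smooth, and $\mathcal A_{\xi\xi}$ is positive definite. The first
variation of the extended functional at $\{r>\varphi\}$ is
\[
 \mathcal H(\varphi,t;g)\defeq
 -\dv_\Gamma\mathcal A_\xi+\mathcal A_r+j\,(g-t),
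\]
with all terms evaluated on the graph. The equation $\mathcal H=0$ says
that the graph has mean curvature $g-t$. Here the mean curvature is
minus the tangential divergence of the unit normal pointing towards
increasing $r$.

Since $\dim\Gamma\le2$, we have
$W^{2,3}(\Gamma)\subset C^{1,1/3}(\Gamma)$. By \eqref{eq:trace} and
dominated convergence, $\mathcal H(\cdot,\cdot\,;g)$ is a $C^1$ map
from a neighborhood of $(\varphi_*,t_0)$ in $W^{2,3}(\Gamma)\times\R$
into $L^3(\Gamma)$. Its derivative is
$(\psi,\theta)\mapsto L\psi-j\theta$, where
\begin{equation}\label{eq:jacobi}
 L\psi\defeq-\dv_\Gamma(\mathcal A_{\xi\xi}\nabla\psi)+b\psi,\qquad
 b\defeq\mathcal A_{rr}-\dv_\Gamma\mathcal A_{\xi r}
        +\partial_r\bigl(j(g-t)\bigr).
\end{equation}
On the ball $\norm{g}_{H^2}\le R$, uniform convergence implies
convergence in $W^{1,4}(\Omega)$. Give this ball the uniform metric.
By \eqref{eq:trace}, the quantities $\mathcal H\in L^3$,
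$\mathcal A_{\xi\xi}\in W^{1,3}$, and $b\in L^3$ are then jointly
continuous in $(\varphi,t,g)$. We write $L_*$ for the operator at
$(\varphi_*,t_0;g_0)$. It is the second variation at a minimizer and is
therefore positive semidefinite.

\begin{proposition}[Local foliation]\label{prop:foliation}
The point $(g_0,t_0,E_0)$ has an open neighborhood
$\mathcal U\subset\mathcal K_R$ and constants $a_0,C>0$ with the
following properties. For each $g$ occurring in $\mathcal U$ and each
collar meeting $\Omega$, there are an increasing family of graphs
$(\varphi_a)_{|a|\le a_0}$ and a function $\kappa\in H^2(-a_0,a_0)$
with $\mathcal H(\varphi_a,\kappa(a);g)=0$. Define the \emph{tube} $O$,
its coordinate $\sigma$, and its normal field $n$ by
\[
 O\defeq\Omega\cap\{\varphi_{-a_0}<r<\varphi_{a_0}\},\qquad
 \sigma(y,\varphi_a(y))\defeq a,\qquad
 n\defeq\nabla\sigma/|\nabla\sigma|.
\]
\begin{enumerate}
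\item The function $\sigma$ is $C^1$, with
$C^{-1}\le\partial_r\sigma\le|\nabla\sigma|\le C$, and
\[
 \norm{\sigma}_{H^2(O)}+\norm{n}_{W^{1,\infty}(O)}
 +\norm{\kappa}_{H^2(-a_0,a_0)}\le C.
\]
\item If $v\in H^1(O)$ vanishes where $|\sigma|\ge a_1$, for some
$a_1<a_0$, then
\begin{equation}\label{eq:calibration}
 \int_On\cdot\nabla v\dd x=\int_O(g-\kappa(\sigma))v\dd x.
\end{equation}
\item If $(g,t,E)\in\mathcal U$, then the tubes cover
$\Omega\cap\partial E$. In each tube, $E\cap O=\{\sigma>a\}$ for some
$a$ with $|a|\le a_0/2$ and $\kappa(a)=t$.
\item In a collar where $L_*$ is positive definite, $\kappa'>0$ on
$[-a_0,a_0]$.
\end{enumerate}
\end{proposition}
\begin{proof}
There are finitely many collars, so it suffices to treat one. Set
\[
 \mathcal B(\psi,\theta)\defeq
 \Bigl(L\psi-j\theta,\ \int_\Gamma\psi\dd y\Bigr).
\]
At the base point, $\mathcal B:W^{2,q}\times\R\to L^q\times\R$ is
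Fredholm of index zero for $q=2,3$, because the leading coefficients
are $C^1$ and multiplication by $b$ is compact.

The weak Harnack inequality holds for the potential $b\in L^3$
\cite{Trudinger}. Thus a nonzero, nonnegative supersolution of $L_*$ is
strictly positive on the connected manifold $\Gamma$. In particular,
the lowest eigenvalue is simple and has a positive eigenfunction.
Consider the solutions of $L_*\psi=j\theta$. If the lowest eigenvalue
is zero, testing with its eigenfunction gives $\theta=0$, so $\psi$ is
a multiple of that eigenfunction. If it is positive, the solutions are
the multiples of $(L_*^{-1}j,1)$. Testing with the negative part shows
that $L_*^{-1}j$ is nonnegative, hence positive. In both cases the
solutions are the multiples of one pair with $\psi>0$. Therefore
$\mathcal B$ is injective, and so invertible, for $q=2,3$.

We apply the implicit function theorem, with parameters $a$ and $g$, to
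\[
 \mathcal H(\varphi,t;g)=0,\qquad
 \int_\Gamma(\varphi-\varphi_*)\dd y=a.
\]
For $|a|\le a_0$ and $g$ near $g_0$, it gives a solution
$(\varphi_a,\kappa(a))$ that is unique in a fixed neighborhood of
$(\varphi_*,t_0)$ in $W^{2,3}\times\R$. This solution and its
derivative
\begin{equation}\label{eq:velocity}
 (\dot\varphi_a,\kappa'(a))=\mathcal B_a^{-1}(0,1)
\end{equation}
are continuous in $(a,g)$. Here $\mathcal B_a$ is evaluated at
$(\varphi_a,\kappa(a);g)$. At the base point, \eqref{eq:velocity} is a
positive multiple of the pair found above. After shrinking $a_0$ and
the neighborhood of $g_0$, we therefore have
$C^{-1}\le\dot\varphi_a\le C$, statement (iv) holds, and
$\mathcal B_a^{-1}$ is uniformly bounded for $q=2,3$. This proves the
bounds on $\nabla\sigma$. Since $g$ is bounded in $C^{0,1/2}$, Schauder
estimates bound $\varphi_a$ in $C^2(\Gamma)$. Also, $\dot\varphi_a$ is
bounded in $C^1(\Gamma)$. Hence $(\varphi_a,\nabla\varphi_a)$ is
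Lipschitz in $(y,a)$, and $n$ is Lipschitz.

We next bound the second derivative in $a$. Put
$m(a)\defeq1+\norm{\partial_r^2g(\cdot,\varphi_a)}_{L^2(\Gamma)}$.
A change of variables gives $\norm{m}_{L^2(-a_0,a_0)}\le C$. The
leading coefficient in \eqref{eq:jacobi} is Lipschitz in $a$ with
values in $W^{1,3}$. All terms of $b$ other than $j\,\partial_rg$ are
Lipschitz in $a$ with values in $L^3$. For the remaining term we use
\eqref{eq:trace} and
\[
 \partial_rg(y,\varphi_{a'})-\partial_rg(y,\varphi_a)
 =\int_a^{a'}\partial_r^2g(y,\varphi_s)\dot\varphi_s\dd s.
\]
As $H^2(\Gamma)\subset W^{1,6}(\Gamma)\subset L^\infty(\Gamma)$, the
norm of $\mathcal B_{a'}-\mathcal B_a$ for $q=2$ is at most
$C\int_a^{a'}m$. By \eqref{eq:velocity},
\[
 \norm{\dot\varphi_{a'}-\dot\varphi_a}_{H^2(\Gamma)}
 +|\kappa'(a')-\kappa'(a)|\le C\int_a^{a'}m(s)\dd s\qquad(a<a').
\]
Thus $\kappa$ and $(y,a)\mapsto\varphi_a(y)$ are bounded in $H^2$.
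In the bi-Lipschitz coordinates $(y,a)$, the gradient $\nabla\sigma$ is
a smooth function of $(y,\varphi_a,\nabla\varphi_a,\dot\varphi_a)$.
This completes the proof of (i).

Since $|n|=1$, the divergence of $n$ equals its tangential divergence,
so $-\dv n=g-\kappa(\sigma)$. By uniqueness, $\varphi_a$ is invariant
under every reflection whose mirror meets the collar. Hence $n$ is
tangent to $\partial\Omega$, and integration by parts gives (ii).
Finally, if $\mathcal U$ is small enough, Lemma~\ref{lem:compact} shows
that $\partial\widetilde E$ consists of one graph in each collar,
arbitrarily $C^2$-close to $\varphi_*$. This graph solves
$\mathcal H(\varphi,t;g)=0$, and uniqueness gives (iii).
\end{proof}

We will use repeatedly that, by (i), every measurable $\Theta\ge0$
satisfies
\begin{equation}\label{eq:coarea}
 \int_O\Theta(\sigma)\dd x\le C\int_{-a_0}^{a_0}\Theta(a)\dd a.
\end{equation}

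\subsection{Decomposition into monotone profiles}

\begin{proposition}[Profiles]\label{prop:profiles}
Let $\norm{g}_{H^2}\le R$. Then $w=S(g)$ is the sum of a constant and
at most $C$ Lipschitz functions $w_i$ with $\E(w_i)=0$. Each $w_i$ has
at most $C$ disjoint tubes and is locally constant outside their
\emph{cores} $\{|\sigma|\le a_0/2\}$. In each of its tubes,
$w_i=U(\sigma)$ with $U:\R\to\R$ nondecreasing and nonconstant. The
profile $U$ is locally constant outside a compact set
$A\subset[-a_0/2,a_0/2]$, and
\begin{equation}\label{eq:profile}
 \norm{U'}_{L^\infty}+|U''|(\R)\le C,\qquad
 |w-\kappa(\sigma)|\le C\dist(\sigma,A)\quad\text{in }O.
\end{equation}
The constants here, and those of Proposition~\ref{prop:foliation} for
these tubes, depend only on $R$ and $\Omega$.
\end{proposition}
\begin{proof}
Cover $\mathcal K_R$ by finitely many neighborhoods from
Proposition~\ref{prop:foliation}, and let $\delta$ be a Lebesgue number
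of the cover. The distance between two triples $(g,t,\{w>t\})$ is the
increment of the increasing function $t\mapsto t-|\{w>t\}|$. We can
therefore partition $[-\norm{g}_{L^\infty},\norm{g}_{L^\infty}]$ into
at most $C(1+\delta^{-1})$ intervals so that the triples with
$t\in(t_{i-1},t_i)$ lie in one member of the cover. Set
\[
 w_i\defeq\int_{t_{i-1}}^{t_i}1_{\{w>t\}}\dd t.
\]
These functions sum to $w$ up to a constant. The coarea formula gives
$\sum_i\E(w_i)=\E(w)=0$, so each defect vanishes. By
Proposition~\ref{prop:foliation}(iii), $w_i$ is locally constant
outside the cores.

In a tube, $\{w>t\}=\{\sigma>a(t)\}$ with $\kappa(a(t))=t$. The
function $a(\cdot)$ is nondecreasing and injective. Hence
$w_i=U(\sigma)$, where $U(s)\defeq|\{t\in(t_{i-1},t_i):a(t)<s\}|$ is
continuous. Let $A$ be the closure of the range of $a(\cdot)$. Then $U$
is locally constant outside $A$, and $U=\kappa-t_{i-1}$ on $A$.

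It follows that $\kappa$ takes equal values at the ends of each bounded
component of $\R\setminus A$. Such a gap contributes nothing to
$\int\kappa'$, so $U$ is Lipschitz with $U'=\kappa'1_A$ a.e. By Rolle's
theorem, we may fix a zero of $\kappa'$ in each gap. Given finitely
many points of $[\min A,\max A]$, move each point lying in a gap to the
zero chosen there. This preserves the weak ordering of the points and
turns values of $\kappa'1_A$ into values of $\kappa'$. Consequently,
\[
 |U''|(\R)\le\norm{\kappa''}_{L^1}+2\norm{\kappa'}_{L^\infty}\le C.
\]
Every $w_i$, and hence $w$, has Lipschitz constant at most $C$.
Finally, $w=t=\kappa(\sigma)$ on $\{\sigma=a(t)\}$. Thus
$w-\kappa(\sigma)$ vanishes where $\sigma\in A$. Moving along a fiber
gives the second bound in \eqref{eq:profile}.
\end{proof}

\section{Upper error bounds}
\label{sec:upper}
We now construct finite element functions with the cost
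\eqref{eq:balance}. The profiles are smoothed with an exponential
kernel. This keeps the slope positive and nearly constant on each
element, even next to a plateau.

\begin{theorem}[Approximation with small defect]\label{thm:upper}
Let $\norm{g}_{H^2}\le R$ and $w=S(g)$. For $h\le\ell\le1$, there is
$v_h\in W_h$ with
\begin{equation}\label{eq:upper}
 \norm{v_h-w}^2\le C\ell^3,\qquad
 \E(v_h)\le C\Bigl(\frac{h^2}{\ell}+\ell^3\Bigr).
\end{equation}
The constant depends only on $R$, $\Omega$, and the shape regularity.
\end{theorem}
\begin{proof}
We may assume that $h$ is below a threshold depending on $R$ and
$\Omega$, since otherwise $v_h=0$ suffices. Because $\E$ is subadditive
and ignores constants, it is enough to prove \eqref{eq:upper} with
$\norm{v_h-w}$ replaced by $\norm{v_h-w_i}$, for one of the functions
in Proposition~\ref{prop:profiles}.

In a tube of $w_i$, let $\rho_\ell(a)\defeq e^{-|a|/\ell}/(2\ell)$,
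$U_\ell\defeq\rho_\ell*U$, and $\psi\defeq U_\ell'$. We have
$|\rho_\ell'|=\rho_\ell/\ell$ and $U'\ge0$, and $\rho_\ell$ is the
fundamental solution of $1-\ell^2\partial_a^2$. Therefore
\begin{equation}\label{eq:kernel}
 0<\psi\le C,\qquad|\psi'|\le\psi/\ell,\qquad U_\ell-U=\ell^2\psi'.
\end{equation}
Moreover, $\psi'=\rho_\ell*U''$, and the measure $U''$ is supported in
$A$. By \eqref{eq:profile}, $\norm{\psi'}_{L^1}\le C$ and
\begin{equation}\label{eq:moments}
 \int_\R\Bigl(|\psi'|^2+\frac{|\psi'|^2}{\psi}\Bigr)\dd a\le\frac C\ell,
 \qquad\int_\R\dist(a,A)|\psi'|\dd a\le C\ell.
\end{equation}
Choose a smooth cutoff $0\le\eta\le1$ that equals one for
$|a|\le3a_0/4$ and zero for $|a|\ge7a_0/8$. Define
\[
 v\defeq\bigl(U+\eta(U_\ell-U)\bigr)(\sigma)\ \text{ in each tube},
 \qquad v\defeq w_i\ \text{ elsewhere},\qquad v_h\defeq I_hv.
\]
For $|a|\ge5a_0/8$, the profile $U$ is locally constant, and $U_\ell-U$
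and its first two derivatives are $O(e^{-c/\ell})$. Where
$|\sigma|\le3a_0/4$,
\begin{equation}\label{eq:derivatives}
 \nabla v=\psi(\sigma)|\nabla\sigma|\,n,\qquad
 D^2v=\psi'(\sigma)\nabla\sigma\otimes\nabla\sigma
      +\psi(\sigma)D^2\sigma.
\end{equation}
Thus $v\in H^2(\Omega)$, and \eqref{eq:coarea} and \eqref{eq:moments}
give $\norm{D^2v}^2\le C/\ell$. Together with \eqref{eq:kernel} and
\eqref{eq:interpolation}, they also give
\begin{equation}\label{eq:distances}
 \norm{v-w_i}^2\le C\ell^3,\qquad\norm{v_h-v}\le Ch^2\ell^{-1/2}.
\end{equation}
Since $h\le\ell$, this proves the first estimate.

For small $h$, the difference $v_h-w_i$ vanishes outside the sets
$\{|\sigma|\le15a_0/16\}$. We test \eqref{eq:calibration} with it and
use $\E(w_i)=0$ and $|\nabla w_i|=n\cdot\nabla w_i$. This yields
\begin{equation}\label{eq:defect_split}
 \E(v_h)=\sum_O\int_O\bigl(|\nabla v_h|-n\cdot\nabla v_h\bigr)\dd x
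  +\sum_O\int_O(w-\kappa(\sigma))(v_h-w_i)\dd x.
\end{equation}
By \eqref{eq:profile}, \eqref{eq:kernel}, \eqref{eq:moments}, and
\eqref{eq:distances}, each integral in the second sum is at most
\[
 C\ell^2\int_\R\dist(a,A)|\psi'|\dd a+C\norm{v_h-v}
 \le C(\ell^3+h^2/\ell).
\]

For the first sum, we use the inequality
\[
 |\xi|-n\cdot\xi\le\frac{|\xi|^2+s^2}{2s}-n\cdot\xi
 =\frac{|\xi-sn|^2}{2s}\qquad(s>0)
\]
with $\xi=\nabla v_h$ and $s=|\nabla v|$. Let $K$ be an element on
which $|\sigma|\le3a_0/4$. By \eqref{eq:kernel}, any two values of
$\psi(\sigma)$ on $K$ have ratio at most $e^{Ch/\ell}\le C$. Hence
\eqref{eq:interpolation} and \eqref{eq:derivatives} give
\[
 \begin{aligned}
 \int_K\bigl(|\nabla v_h|-n\cdot\nabla v_h\bigr)\dd x
 &\le\int_K\frac{|\nabla(v_h-v)|^2}{2|\nabla v|}\dd x\\
 &\le Ch^2\int_K\Bigl(\frac{\psi'(\sigma)^2}{\psi(\sigma)}
       +\psi(\sigma)|D^2\sigma|^2\Bigr)\dd x.
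 \end{aligned}
\]
By \eqref{eq:coarea} and \eqref{eq:moments}, these elements contribute
at most $Ch^2/\ell$ in total. The other elements do not meet
$\{|\sigma|\le5a_0/8\}$. On their union, $\nabla v$ and $D^2v$ are
$O(e^{-c/\ell})$ in $L^2$, and so is $\nabla v_h$. Their contribution
is at most $Ce^{-c/\ell}\le C\ell^3$.
\end{proof}

\begin{corollary}[Denoising error]\label{cor:rof}
Under the hypotheses of Theorem~\ref{thm:upper}, the minimizer $w_h$ of
$\Psi_g$ over $W_h$ satisfies
\[
 \E(w_h)+\tfrac12\norm{w_h-w}^2=\Psi_g(w_h)-\Psi_g(w)\le Ch^{3/2}.
\]
\end{corollary}
\begin{proof}
Compare $w_h$ with the function in Theorem~\ref{thm:upper} for
$\ell=h^{1/2}$, and use \eqref{eq:error_identity}.
\end{proof}

The choice $\ell=h$ shows that the $L^2$ distance from $w$ to $W_h$ is
$O(h^{3/2})$. We show next that the discrete minimizer nevertheless
attains only half of this order.

\section{Lower error bounds}
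\label{sec:lower}

\begin{definition}[Structured meshes]\label{def:structured}
A family of meshes is \emph{structured} if it is quasi-uniform and the
unit normals of all element faces lie in one finite set
$\mathcal N=-\mathcal N$.
\end{definition}

Examples are the meshes of \cite[Section~7]{Antil}, the uniform red
refinements of any planar triangulation, and the Kuhn triangulations of
uniformly refined boxes.

\begin{definition}[Curved kink]\label{def:kink}
Let $g\in H^2(\Omega)$. The function $w=S(g)$ has a \emph{curved kink}
if there are a tube for $g$ and a number $a_*\in(-a_0,a_0)$ such that
\begin{enumerate}
\item $\kappa'(a_*)>0$, and $w=\kappa(\min\{\sigma,a_*\})$ wherever
$|\sigma-a_*|$ is sufficiently small;
\item the mean curvature $g-\kappa(a_*)$ of $\{\sigma=a_*\}$ does not
vanish identically.
\end{enumerate}
\end{definition}

In words, $w$ reaches a plateau with nonzero slope along a curved
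surface. In the next three results we shift $\sigma$ so that $a_*=0$,
and we write $O_\ell\defeq\{x\in O:|\sigma(x)|<\ell\}$. The dual field
$\mu$ need not be unique or continuous on the plateau. The following
estimate replaces its regularity.

\begin{lemma}[The dual field near a kink]\label{lem:dual}
At a curved kink, $\int_{O_\ell}|\mu-n|^2\dd x\le C\ell^3$ for all
sufficiently small $\ell$.
\end{lemma}
\begin{proof}
Since $w$ is Lipschitz and $\E(w)=0$, \eqref{eq:dual} gives
$\mu\cdot\nabla w=|\nabla w|$. Hence $\mu=n$ on $\{-\ell<\sigma<0\}$.
Test \eqref{eq:calibration} and \eqref{eq:dual} with
$v=-(\ell-|\sigma|)_+$ and subtract. The result is
\[
 \int_{\{0<\sigma<\ell\}}|\nabla\sigma|(1-\mu\cdot n)\dd x
 =\int_{O_\ell}(w-\kappa(\sigma))v\dd x\le C\ell^3.
\]
It remains to note that $|\mu-n|^2\le2(1-\mu\cdot n)$.
\end{proof}

For a unit vector $n$, we measure the tilt of a gradient $\xi$ by
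\[
 \vartheta(\xi,n)\defeq\min\{1,|\xi|\}\,\Bigl|\frac{\xi}{|\xi|}-n\Bigr|,
 \qquad\vartheta(0,n)\defeq0.
\]
Let $\Pi$ be the projection of $\R$ onto $[0,1]$. The next lemma shows
that the slope can change across an unaligned face only if the gradient
tilts.

\begin{lemma}[Neighboring gradients]\label{lem:faces}
Let $e,n,\nu$ be unit vectors with $|n-e|\le1/4$ and
$|\nu-(\nu\cdot n)n|\ge c_0>0$. If $\xi-\xi'$ is parallel to $\nu$,
then
\[
 |\Pi(\xi\cdot e)-\Pi(\xi'\cdot e)|
 \le\frac4{c_0}\bigl(\vartheta(\xi,n)+\vartheta(\xi',n)\bigr).
\]
\end{lemma}
\begin{proof}
Assume $|\xi|\le|\xi'|$, and let $\Theta$ be the sum of the two tilts.
The component of $\xi$ orthogonal to $n$ has length at most
$\max\{1,|\xi|\}\vartheta(\xi,n)$, and likewise for $\xi'$. Thus
\[
 c_0|\xi-\xi'|\le\max\{1,|\xi'|\}\,\Theta.
\]
This proves the claim if $|\xi'|\le4$. The claim is trivial if
$\Theta\ge c_0/4$. In the remaining case,
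$\vartheta(\xi',n)\le1/4$ gives $\xi'\cdot e\ge|\xi'|/2$, while
$|\xi-\xi'|\le|\xi'|/4$. Both projections then equal one.
\end{proof}

\begin{theorem}[Cost of resolving a kink]\label{thm:lower}
Let the meshes be structured, and let $w=S(g)$ have a curved kink.
There are $c,C,\ell_0>0$ such that, for $h\le\ell\le\ell_0$ and
$v_h\in W_h$,
\begin{equation}\label{eq:lower}
 \norm{v_h-w}^2\le c\ell^3\quad\Longrightarrow\quad
 \frac{h^2}{\ell}\le C\bigl(\E(v_h)+\ell^3\bigr).
\end{equation}
Consequently, for every $\Lambda>0$ there is $c_\Lambda>0$ such that,
for all sufficiently small $h$,
\begin{equation}\label{eq:barrier}
 \E(v_h)\le\Lambda h^{3/2}\quad\Longrightarrow\quad
 \norm{v_h-w}\ge c_\Lambda h^{3/4}.
\end{equation}
In particular, $\norm{w_h-w}$ is of exact order $h^{3/4}$.
\end{theorem}
\begin{proof}
Near a point of nonzero mean curvature, the normal of $\{\sigma=0\}$
takes infinitely many values. Choose $x_0\in O$ with $\sigma(x_0)=0$
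and $e\defeq n(x_0)\notin\mathcal N$. On a small ball $B\subset O$
about $x_0$, the hypotheses of Lemma~\ref{lem:faces} hold with one
constant $c_0$ for $n=n(x)$ and all $\nu\in\mathcal N$.

Near $x_0$, the surface $\{\sigma=0\}$ is a graph in the direction $e$
over a ball $D\subset e^\perp$. For $x'\in D$, let $x$ be the
corresponding point of the surface, and consider the segment
$\{x+se:|s|<\ell\}$. We take $D$ and $\ell_0$ so small that all
elements meeting these segments lie in $B$. These elements also lie in
$O_{C_1\ell}$ for a fixed $C_1$. For some $0<\gamma\le1/3$, on every
segment,
\[
 \partial_ew\ge3\gamma\quad(s<0),\qquad\partial_ew=0\quad(s>0).
\]

Take $c\defeq\gamma^2|D|/48$ and assume $\norm{v_h-w}^2\le c\ell^3$.
By Fubini's theorem and Chebyshev's inequality,
\begin{equation}\label{eq:good_line}
 \int_{-\ell}^{\ell}|(v_h-w)(x+se)|^2\dd s<\frac{\gamma^2\ell^3}{12}
\end{equation}
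for $x'$ in a set of measure at least $|D|/2$. Suppose a function on an
interval of length $\ell$ has derivative at least $\gamma$ throughout,
or at most $-\gamma$ throughout. Then its squared $L^2$ norm is at
least $\gamma^2\ell^3/12$. On a segment satisfying
\eqref{eq:good_line}, we therefore have $\partial_ev_h>2\gamma$ on a
set of positive length and $\partial_ev_h<\gamma$ on another. The
variation of $\Pi(\partial_ev_h)$ along the segment is thus at least
$\gamma$. Almost every segment passes between elements only through
interior points of faces. Integration over $D$ gives
\begin{equation}\label{eq:jumps}
 \frac{\gamma|D|}2\le\sum_\Sigma|\Sigma|\,
 \bigl|[\Pi(\partial_ev_h)]_\Sigma\bigr|,
\end{equation}
where $\Sigma$ runs over the faces meeting the segments and
$[\cdot]_\Sigma$ denotes the jump.

Let $\Sigma=K\cap K'$. Since $v_h$ is continuous,
$[\nabla v_h]_\Sigma$ is normal to $\Sigma$. We apply
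Lemma~\ref{lem:faces} with the value of $n$ at a point of $\Sigma$.
The field $n$ is Lipschitz, and $\vartheta$ is Lipschitz in its second
argument. Quasi-uniformity therefore gives
\[
 |\Sigma|\,\bigl|[\Pi(\partial_ev_h)]_\Sigma\bigr|
 \le\frac Ch\int_{K\cup K'}\bigl(\vartheta(\nabla v_h,n)+h\bigr)\dd x.
\]
We insert this into \eqref{eq:jumps} and use $|O_{C_1\ell}|\le C\ell$.
The terms containing $h$ in the integrand sum to $O(\ell)$ and are
absorbed if $\ell_0$ is small. By the Cauchy--Schwarz inequality,
\[
 h^2\le C\ell\int_{O_{C_1\ell}}\vartheta(\nabla v_h,n)^2\dd x.
\]
Since $|\mu|\le1$ and $\min\{1,|\xi|\}^2\le|\xi|$, we have
\[
 \vartheta(\xi,n)^2\le4(|\xi|-\mu\cdot\xi)+2|\mu-n|^2.
\]
By \eqref{eq:dual}, $\E(v_h)$ is the integral over $\Omega$ of the
nonnegative function $|\nabla v_h|-\mu\cdot\nabla v_h$.
Lemma~\ref{lem:dual} now proves \eqref{eq:lower}.

For \eqref{eq:barrier}, take $\ell=\delta h^{1/2}$ with $\delta$ so
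small that $C\delta(\Lambda+\delta^3)<1$. For small $h$ we have
$h\le\ell\le\ell_0$, and the conclusion of \eqref{eq:lower} fails.
Hence $\norm{v_h-w}^2>c\delta^3h^{3/2}$. The last assertion follows
from Corollary~\ref{cor:rof}.
\end{proof}

\subsection{Curved kinks are generic}
Let $Y\defeq H^2(\Omega)\cap H_0^1(\Omega)$, the space of adjoint
states, and let $Y_*$ be the set of $g\in Y$ for which $S(g)$ is
nonconstant. This set is open because $S$ is continuous. It is nonempty
because $\norm{S(sg)/s-g}^2\le2J(g)/s$ for $s>0$.

\begin{theorem}[Genericity]\label{thm:generic}
There is an open dense subset of $Y_*$ on which $S(g)$ has a curved
kink.
\end{theorem}
\begin{proof}
We work with the top plateau. Set
\[
 t_*(g)\defeq\max_{\overline\Omega}S(g),\qquad
 Q_g(E)\defeq\frac{\int_Eg\dd x-P(E)}{|E|}\quad(|E|>0).
\]
The empty set $\{w>t_*\}$ minimizes $\mathcal P_{g,t_*}$. Hence
$Q_g\le t_*$, with equality exactly at the nonempty minimizers of
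$\mathcal P_{g,t_*}$. The set $\{w=t_*\}$ is one of them. Indeed, it is
the limit of the nonempty sets $\{w>t\}$ as $t\uparrow t_*$, so it has
positive measure by Lemma~\ref{lem:compact}; for constant $w$ this is
obvious. Thus $t_*(g)=\max_EQ_g(E)$ is a continuous convex function on
$Y$.

Adding a positive function to $g$ increases $t_*$ strictly, so the open
set $\{t_*\ne0\}$ is dense. By Mazur's theorem, a continuous convex
function on a separable Banach space is G\^ateaux differentiable on a
dense set \cite[Theorem~1.20]{Phelps}. Each maximizer $E$ defines the
subgradient $1_E/|E|$, so the maximizer is unique at such a point. We
may therefore fix $g\in Y_*$ with $t_*(g)\ne0$ and a unique maximizer
$E$. It suffices to show that $g$ is a limit of interior points of the
set of data with a curved kink.

We record a stability property. If $g_k\to g$ in $Y$ and $E_k$
maximizes $Q_{g_k}$, then
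\begin{equation}\label{eq:stability}
 (g_k,t_*(g_k),E_k)\to(g,t_*(g),E)\quad\text{in }\mathcal K_R
\end{equation}
for large $R$. Indeed, by Lemma~\ref{lem:compact} every subsequential
limit of $E_k$ is nonempty. It thus maximizes $Q_g$ and equals $E$.
This argument uses only the uniqueness of $E$.

Since $S(g)$ is nonconstant, there is $x_0\in\Omega\cap\partial E$.
Let $d$ be the signed distance to $\partial E$, positive in $E$, and
let $\eta\ge0$ be a smooth cutoff supported near $x_0$ with
$\eta(x_0)=1$. Choose $\zeta$ smooth and compactly supported in the
interior of $E$, with $\int\zeta=\int_E\eta d$. Then
$q\defeq\eta d-\zeta$ belongs to $Y$ and has integral zero over $E$.
If $E'\triangle E$ avoids the support of $\zeta$, then
\[
 \int_{E'}q\dd x=\int_{E'\setminus E}\eta d\dd x
                -\int_{E\setminus E'}\eta d\dd x\le0.
\]
Put $g_s\defeq g+sq$. For small $s>0$, \eqref{eq:stability} and
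Lemma~\ref{lem:compact} show that every maximizer $E'$ of $Q_{g_s}$ has
this property. Hence
\[
 Q_g(E)=Q_{g_s}(E)\le Q_{g_s}(E')\le Q_g(E').
\]
So $E$ is also the unique maximizer for $g_s$, and
$t_*(g_s)=t_*(g)\ne0$.

Consider the collar containing $x_0$. Since $q=0$ on $\partial E$,
replacing $g$ by $g_s$ adds the potential $sj\eta\,\partial_rd$ to
$L_*$. This potential is nonnegative and not identically zero. The new
operator has a positive lowest eigenfunction, so it is positive
definite. Apply Proposition~\ref{prop:foliation} at
$(g_s,t_*(g_s),E)$, with $R>\norm{g_s}_{H^2}$. By part (iv),
$\kappa'>0$ in this collar for all data occurring in $\mathcal U$.

Now let $g'$ be close to $g_s$ in $Y$, and put $w'\defeq S(g')$ and
$t'\defeq t_*(g')\ne0$. By \eqref{eq:stability} at $g_s$, the triple
$(g',t',\{w'=t'\})$ lies in $\mathcal U$. So does $(g',t,\{w'>t\})$ for
$t$ slightly below $t'$. Part (iii) gives
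$\{w'>t\}\cap O=\{\sigma>\kappa^{-1}(t)\}$ for these $t$. This proves
Definition~\ref{def:kink}(i) with $a_*=\kappa^{-1}(t')$.

If $\{\sigma=a_*\}$ reaches $\partial\Omega$, its mean curvature
$g'-t'$ tends to $-t'\ne0$ there. Otherwise it is a closed hypersurface
in $\R^N$, and its mean curvature is nonzero at a point farthest from
the origin. Thus all data near $g_s$ have a curved kink, and
$g_s\to g$ as $s\downarrow0$.
\end{proof}

\section{The semilinear control problem}
\label{sec:control}
Write the objective in \eqref{eq:problem} as $F=f+\beta J$. By
\cite[Propositions~6.1 and~6.3]{Antil}, $F$ has a global minimizer, and
$f$ is $C^2$ on $L^2(\Omega)$ with $\norm{f''}\le L_f$. The constant
$L_f$ depends only on $\Omega$, $\alpha$, and $\norm{u_d}$. The
derivatives are
\begin{equation}\label{eq:f_derivatives}
 f'(z)[d]=(\lambda+\alpha z,d),\qquad
 f''(z)[d,d]=\alpha\norm{d}^2+\int_\Omega(1-6u\lambda)(u'(z)d)^2\dd x,
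\end{equation}
where $\lambda\in H_0^1(\Omega)$ solves
$-\Delta\lambda+3u^2\lambda=u-u_d$.

Let $u_h(z)\in W_h\cap H_0^1(\Omega)$ be the Galerkin approximation of
$u(z)$. We define $f_h$ and $F_h=f_h+\beta J$ by replacing $u(z)$ with
$u_h(z)$. The following standard estimates are proved in
Appendix~\ref{app:pde}.

\begin{lemma}[Regularity and consistency]\label{lem:pde}
If $\norm z,\norm{u_d}\le M$, then, with $C$ depending on $M$,
\[
 \norm{u}_{H^2}+\norm{\lambda}_{H^2}\le C(\norm z+\norm{u_d}),\quad
 |f_h(z)-f(z)|\le Ch^2,\quad\norm{f_h'(z)-f'(z)}\le Ch.
\]
\end{lemma}

A control $\bar z$ with adjoint $\bar\lambda$ is stationary if
$-(\bar\lambda+\alpha\bar z)\in\beta\partial J(\bar z)$. Local
minimizers are stationary. Since $\partial J$ is invariant under
positive scaling, stationarity is equivalent to
\begin{equation}\label{eq:fixed_point}
 \bar z=\frac\beta\alpha\,w,\qquad w=S(g),\qquad
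 g\defeq-\bar\lambda/\beta\in Y.
\end{equation}
We say that $\bar z$ has a curved kink if $w$ has one. Because
$f'(\bar z)=-\beta(g-w)$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
 \bigl|F(z)-F(\bar z)-\beta\E(z)\bigr|\le\frac{L_f}2\norm{z-\bar z}^2
 \qquad(z\in\mathrm{BV}\cap L^2).
\end{equation}

\subsection{Error estimates}

\begin{theorem}[Sharp orders for values and controls]\label{thm:control}
Let Assumption~\ref{ass:basic} hold, and let $u_d\in L^2(\Omega)$.
\begin{enumerate}
\item With $C$ depending only on $\Omega$, $\alpha$, $\beta$,
$\norm{u_d}$, and the shape regularity,
\[
 -Ch^2\le\min_{W_h}F_h-\min F\le Ch^{3/2}.
\]
\item Suppose that, for some $\delta,r_*>0$,
\begin{equation}\label{eq:growth}
 F(z)\ge F(\bar z)+\delta\norm{z-\bar z}^2
 \qquad\text{whenever }\norm{z-\bar z}\le r_*.
\end{equation}
For small $h$, let $\bar z_h$ minimize $F_h$ over the elements of $W_h$
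in this ball. Then $\bar z_h$ is a local minimizer of $F_h$ on $W_h$,
and
\[
 \norm{\bar z_h-\bar z}\le Ch^{3/4},\qquad
 |F_h(\bar z_h)-F(\bar z)|\le Ch^{3/2}.
\]
\item If, in addition, the meshes are structured and $\bar z$ has a
curved kink, then there is $c>0$ such that, for all sufficiently
small $h$,
\[
 \norm{\bar z_h-\bar z}\ge ch^{3/4},\qquad
 F_h(\bar z_h)-F(\bar z)\ge ch^{3/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar z$ be stationary. Apply Theorem~\ref{thm:upper} to
\eqref{eq:fixed_point} with $\ell=h^{1/2}$, and set
$\hat z_h\defeq(\beta/\alpha)v_h$. By \eqref{eq:taylor},
\begin{equation}\label{eq:recovery}
 \norm{\hat z_h-\bar z}\le Ch^{3/4},\qquad
 F(\hat z_h)-F(\bar z)\le Ch^{3/2}.
\end{equation}
Comparison with the zero control shows that global minimizers of $F$
and of $F_h$ satisfy $\alpha\norm z^2\le\norm{u_d}^2$. For a global
minimizer $\bar z$, Lemma~\ref{lem:pde} thus bounds $\norm{g}_{H^2}$ in
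terms of the stated quantities. The upper bound in (i) follows from
\eqref{eq:recovery} and Lemma~\ref{lem:pde}. The lower bound follows
from Lemma~\ref{lem:pde} at a discrete minimizer.

In (ii), $\hat z_h$ lies in the ball for small $h$. Therefore
\begin{equation}\label{eq:chain}
 \begin{aligned}
 \delta\norm{\bar z_h-\bar z}^2\le F(\bar z_h)-F(\bar z)
 &\le F_h(\bar z_h)-F(\bar z)+Ch^2\\
 &\le F_h(\hat z_h)-F(\bar z)+Ch^2\le Ch^{3/2}.
 \end{aligned}
\end{equation}
This proves both estimates and shows that $\bar z_h$ is interior to the
ball.

For (iii), \eqref{eq:taylor} and \eqref{eq:chain} give
$\E(\bar z_h)\le Ch^{3/2}$. Applying \eqref{eq:barrier} to
$(\alpha/\beta)\bar z_h$ proves the lower bound for the control. The
first line of \eqref{eq:chain} then gives the lower bound for the
value.
\end{proof}

\begin{remark}[Quadrature]
The experiments in \cite{Antil} evaluate the tracking term by a
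positive quadrature rule that is exact through degree five. If
$u_d\in H^2(\Omega)$, both this value and the exact integral differ
from $\frac12\norm{u_h-I_hu_d}^2$ by $O(h^2)$. The bound
$|f_h-f|\le Ch^2$ is preserved. Hence Theorem~\ref{thm:control} covers
that discretization, with constants depending also on
$\norm{u_d}_{H^2}$.
\end{remark}

\begin{proposition}[The generic order]\label{prop:generic_control}
Let $\mathcal S_*\subset L^2(\Omega)\times L^2(\Omega)$ be the set of
pairs $(u_d,\bar z)$ in which $\bar z$ is a nonconstant stationary
control for the target $u_d$. The pairs with a curved kink contain a
relatively open dense subset of $\mathcal S_*$. Moreover, for every
$\alpha>0$ and all sufficiently small $\beta>0$, there is a nonempty
open set of targets whose optimal control is unique, satisfies
\eqref{eq:growth}, and has a curved kink.
\end{proposition}
\begin{proof}
For $g\in Y$, define
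\[
 \bar z\defeq\frac\beta\alpha S(g),\qquad\bar u\defeq u(\bar z),\qquad
 u_d\defeq\bar u+\beta(-\Delta g+3\bar u^2g).
\]
The adjoint of this pair is $-\beta g$. By \eqref{eq:fixed_point}, we
obtain a continuous bijection from $Y_*$ onto $\mathcal S_*$. Its
inverse is continuous by $H^2$ regularity of the adjoint equation.
Theorem~\ref{thm:generic} gives the first assertion.

By Lemma~\ref{lem:pde}, there is $M>0$ such that $6|u\lambda|\le1$
whenever $\norm z,\norm{u_d}\le M$. Then \eqref{eq:f_derivatives} shows
that $f$ is strongly convex on the ball $\norm z\le M$. If also
$\norm{u_d}^2<\alpha M^2$, then $F(z)>F(0)$ for $\norm z\ge M$. For
such targets, the open ball contains exactly one stationary point. It
is the unique global minimizer, satisfies \eqref{eq:growth}, and
depends continuously on $u_d$.

Fix $g$ in the open set of Theorem~\ref{thm:generic}. The associated
pair tends to zero as $\beta\downarrow0$, so it is of the kind just
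described when $\beta$ is small. Nearby targets give nearby pairs in
$\mathcal S_*$, and these also have a curved kink.
\end{proof}

\subsection{Approximately stationary controls}
Fix $\tau>0$. For $z\in W_h$, let $p$ minimize
$f_h'(z)[s]+\norm{s}_{H^1}^2/(2\tau)+\beta J(z+s)$ over $s\in W_h$, and
set $\chi_h(z)\defeq\norm{p}_{H^1}/\tau$. The gap test in \cite{Antil}
certifies $\chi_h(z)\le\varepsilon$ at the returned control. Where $f$
is strongly convex, this certificate now gives a bound on the distance
to a solution of \eqref{eq:problem}.

\begin{corollary}[Total error]\label{cor:total}
Let the meshes be quasi-uniform, let $\bar z$ be stationary, and
suppose that $f''\ge\delta I$ on the $L^2$ ball of radius $r_*$ about
$\bar z$, with $\delta>0$. For small $h$, every $z_h\in W_h$ with
$\chi_h(z_h)\le\varepsilon$ and
$\norm{z_h-\bar z}+\tau\varepsilon\le r_*$ satisfies
\[
 \norm{z_h-\bar z}\le C\bigl(h^{3/4}+\varepsilon/h\bigr).
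\]
\end{corollary}
\begin{proof}
The point $y\defeq z_h+p$ lies in the ball, and so does the function
$\hat z_h$ from \eqref{eq:recovery}. Put $d\defeq\hat z_h-y$. Proximal
optimality, Lemma~\ref{lem:pde}, and the inverse inequality give
\[
 \beta J(y)-\beta J(\hat z_h)\le f_h'(z_h)[d]+\tau^{-1}(p,d)_{H^1}
 \le f'(y)[d]+C(h+\varepsilon/h)\norm d.
\]
Strong convexity gives
$f'(y)[d]\le f(\hat z_h)-f(y)-\delta\norm d^2/2$ and
$F(y)\ge F(\bar z)$. With \eqref{eq:recovery}, we obtain
$\delta\norm d^2/2\le Ch^{3/2}+C(h+\varepsilon/h)\norm d$. The claim
follows from the triangle inequality.
\end{proof}

A tolerance $\varepsilon=O(h^{7/4})$ therefore suffices to attain the
order $3/4$.

\appendix
\section{Auxiliary results}

\subsection{Regularity and compactness of minimizing sets}
\label{app:compact}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
On $\mathcal K_R$ we have $|t-g|\le\Lambda$, with $\Lambda$ depending
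only on $R$ and $\Omega$. Hence
\begin{equation}\label{eq:almost_minimal}
 P(E)\le P(E')+\Lambda|E\triangle E'|\qquad(E'\subset\Omega).
\end{equation}
In particular, the perimeters are bounded. Compactness of
$\mathcal K_R$ follows from compactness in BV, the compact embedding
$H^2\subset C(\overline\Omega)$, and lower semicontinuity of the
perimeter.

The perimeter of any subset of $\widetilde\Omega$ is at least the sum
of its perimeters in the open copies of $\Omega$. For $\widetilde E$
equality holds, because the traces agree across the mirrors. Thus
$\widetilde E$ minimizes the extended functional and satisfies
\eqref{eq:almost_minimal} on $\widetilde\Omega$.

We next show that, for $N=2$, the boundary stays a fixed distance from
each vertex. Place the vertex at the origin, and let $\omega<\pi$ be
its angle. Let $m(r)$ be the perimeter of $E$ in $\Omega\cap B_r$. For
almost every small $r$, the trace of $1_E$ on the arc
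$\Omega\cap\partial B_r$ has a finite number $k(r)$ of jumps, and
$\int_0^rk\le m(r)$. We use only such radii. Replacing $E$ in
$\Omega\cap B_r$ by the empty set or by the full sector gives
\[
 m(r)\le\tfrac12\omega r+\tfrac12\Lambda\omega r^2.
\]
Fix a small $r_1$, of a size depending only on $\Lambda$ and $\Omega$,
with $m(r_1)<9r_1/5$. Then $k(r_2)\le1$ for some
$r_2\in(r_1/10,r_1)$. If there is a jump on this arc, join it to the
nearer edge by a perpendicular segment. This gives a competitor with
the same trace and with perimeter at most $r_2\sin(\omega/2)$ in the
sector. If there is no jump, the empty set or the full sector is such a
competitor. Setting $\delta\defeq(1-\sin(\omega/2))/4$ and taking $r_1$
small enough, we find
\[
 m(r_2)\le r_2\sin(\omega/2)+\tfrac12\Lambda\omega r_2^2
 \le(1-2\delta)r_2.
\]
Hence $k(r_3)=0$ for some $r_3\in(\delta r_2,r_2)$. Since
\eqref{eq:almost_minimal} is invariant under complementation, we may
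assume that the trace on this arc is zero. Then
$m(r_3)\le\Lambda|E\cap B_{r_3}|$. The divergence theorem for the field
$x$, which is tangent to both edges, gives
$2|E\cap B_{r_3}|\le r_3m(r_3)$. Thus $m(r_3)=0$ if $\Lambda r_1<2$.
It follows that $1_E$ is constant in $\Omega\cap B_{\delta r_1/10}$.

All boundaries $\partial\widetilde E$ therefore lie in one compact
subset of $\widetilde\Omega$. In flat charts we use the following facts
about sets satisfying \eqref{eq:almost_minimal} in dimension at most
seven \cite[Chapters~21, 26, and~28]{Maggi}. Such sets obey uniform
volume density estimates at boundary points, and their boundaries are
$C^{1,\gamma}$ hypersurfaces for $\gamma<1/2$. If a sequence of them
with a common $\Lambda$ converges in $L^1$, then near each boundary
point of the limit the sets are eventually epigraphs of functions that
are bounded in $C^{1,\gamma}$ and converge in $C^1$.

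The density estimates give the assertion on
$\widetilde E_k\triangle\widetilde E$. The graphs solve the prescribed
mean curvature equation with data $g_k-t_k$ bounded in $C^{0,1/2}$.
Schauder estimates \cite{GT} bound them in $C^{2,\gamma}$, which gives
$C^2$ regularity and convergence.
\end{proof}

\subsection{State and adjoint estimates}
\label{app:pde}

\begin{proof}[Proof of Lemma~\ref{lem:pde}]
Testing the state equations with their solutions bounds $u$ and $u_h$
in $H_0^1\subset L^6$ by $C\norm z$. Thus $\norm{\Delta u}\le C\norm z$,
and $H^2$ regularity on convex domains \cite{Grisvard} bounds $u$ in
$H^2\subset L^\infty$. The same argument applies to $\lambda$.

The coefficient $b\defeq u^2+uu_h+u_h^2$ is nonnegative and bounded in
$L^3$. Subtracting the state equations shows that $u_h$ is the Ritz
projection of $u$ for the form $(\nabla v,\nabla v')+(bv,v')$. This
form is uniformly bounded and coercive on $H_0^1$, so
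$\norm{u-u_h}_{H^1}\le Ch$. The solution $\phi\in H_0^1$ of
$-\Delta\phi+b\phi=u-u_h$ satisfies
$\norm{b\phi}\le\norm{b}_{L^3}\norm{\phi}_{L^6}\le C\norm{u-u_h}$.
Hence $\norm{\phi}_{H^2}\le C\norm{u-u_h}$, and the Aubin--Nitsche
argument gives $\norm{u-u_h}\le Ch^2$. This proves the estimate for
$f_h-f$.

Finally, $f_h'(z)=\lambda_h+\alpha z$, where $\lambda_h$ is the
Galerkin solution of $-\Delta\lambda+3u_h^2\lambda=u_h-u_d$. The exact
adjoint solves this equation with the additional right-hand side
$u-u_h+3(u_h^2-u^2)\lambda$, which is $O(h)$ in $L^2$. Stability and
C\'ea's lemma give $\norm{\lambda-\lambda_h}_{H^1}\le Ch$.
\end{proof}

\end{document}
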